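\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Loop equations, runs of heads and bulk statistics for products of truncated orthogonal, unitary and symplectic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $N$ squared singular values of a product of $M$ truncations of Haar distributed orthogonal, unitary or symplectic matrices. Using a chain of first order Schwinger-Dyson equations we prove an identity in law at finite size. Provided enough rows are removed from each factor, the characteristic polynomial is, up to a change of variable, the generating function of the number of runs of at least $M$ heads in $(M+1)N-1$ coin tosses whose biases are independent beta variables. This coin model makes sense for every $\beta>0$. We use it to find the local statistics in the bulk of the spectrum when $M$ is proportional to $N$, which were known for complex matrices only. Here we assume that all widths are of order $N$ and that the sizes of the Haar matrices exceed all widths by at least a fixed multiple of $N$. Ginibre factors are allowed. The squared singular values, with their labels, then converge after an explicit rescaling to a process given by the zeros of a random theta function. This function is built from one Brownian motion, and its law depends only on $\beta$ and on one depth parameter.
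\end{abstract}

\section{Introduction}

Products of random matrices entered probability theory with the law of large numbers of Furstenberg and Kesten \cite{FK60}. For Gaussian factors of fixed size the Lyapunov exponents were computed by Newman \cite{New86}. Products of large matrices came later, with motivations from quantum transport \cite{Bee97}, communication channels and deep neural networks. In many of these applications the matrices are real, and the number $M$ of factors is comparable to their size $N$.\\

The exact theory, on the other hand, is mostly about complex matrices. The squared singular values of products of complex Ginibre matrices \cite{AIK13} and of truncated unitary matrices \cite{KKS16} form determinantal processes. With this structure Akemann, Burda and Kieburg \cite{ABK19} and Liu, Wang and Wang \cite{LWW23} found new local statistics when $M/N$ tends to a constant, at the upper edge and in the bulk. These interpolate between the usual random matrix statistics and a rigid lattice of Lyapunov exponents; see \cite{Ber26} for their rigidity. For real factors the angular integrals do not produce determinants. Global fluctuations are known for all $\beta$ \cite{Ahn22}, Gaussian approximations are available for very long products \cite{HP21}, and GOE statistics at the upper edge are obtained in \cite{GOE26}. To our knowledge, no limit was known in the bulk for real or quaternion factors when $M$ is proportional to $N$.\\

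Loop equations need no determinantal structure. Dartois and Forrester \cite{DF20} derived them for two square complex Ginibre factors from Schwinger-Dyson identities with second derivatives, and proposed to extend the method to more factors, to real matrices and to other product ensembles. Related equations have since appeared as constraints on generating series of Jack polynomials \cite{CD22,CDO24}, and for Hermitised and antisymmetrised products \cite{DR26}. They have been used to compute moments, which do not give direct access to local statistics in the bulk.

Our starting point is another observation in \cite{DF20}. The formula guessed there for the limiting covariance of the traces of the $i$th and $j$th powers can be rewritten as
\[
\frac{2ij}{3(i+j)}\binom{3i}{i}\binom{3j}{j}
=\frac43\int_0^1 \Bigl[i\binom{3i}{i}u^{2i}\Bigr]\Bigl[j\binom{3j}{j}u^{2j}\Bigr]\frac{\mathrm du}{u}.
\]
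This is the covariance of two integrals against one white noise. It suggests that the spectrum of a product is a function of a one-dimensional array of independent variables, as it is for one matrix in the models of Dumitriu and Edelman \cite{DE02} and of Killip and Nenciu \cite{KN04}.\\

In this paper we find such an array for products of truncated orthogonal, unitary and symplectic matrices, and we use it to solve the bulk problem. Let $x_1\ge\dots\ge x_N$ be the squared singular values. Toss $(M+1)N-1$ coins whose biases $b_i$ are independent beta variables with explicit parameters, and let $\mathcal N$ be the number of maximal runs of heads of length at least $M$. Theorem \ref{thm:coins} states that, as random polynomials in $t$,
\begin{equation}\label{eq:intro}
\prod_{l=1}^N(1+tx_l)\ \overset{\text{law}}{=}\ \bE\bigl((1+t)^{\mathcal N}\mid b\bigr).
\end{equation}
The assumption is that the parameters of the beta variables are positive, which holds when enough rows are removed from each factor. In the language of transport \cite{LL93}, the left side generates the number of fermions that cross $M$ lossy chaotic layers. Thus \eqref{eq:intro} replaces this quantum counting problem, with all its sample to sample fluctuations, by a classical one.

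Theorem \ref{thm:bulk} concerns $M$ proportional to $N$. We assume that the widths are of order $N$ and that the Haar matrices are larger than all widths by at least $\varepsilon N$, Ginibre factors being a limiting case. For any index $k\to\infty$ with $k\le(1-\varepsilon)N$ we give an explicit number $r_N$ such that the sequence $(x_{k+j}/r_N)_{j\in\mathbb Z}$ converges in law. The limit is described by the zeros of a random deformation of Jacobi's theta function. It is the same for all these ensembles and at all these positions in the spectrum, once $\beta$ and one parameter $\tau$ are fixed.\\

Several ingredients come from earlier work. The averaged weights of our model are the coefficients of a branched continued fraction of P\'etr\'eolle, Sokal and Zhu \cite{PSZ23}. The operator in our loop equation is a Cherednik operator \cite{Che91}, and the equation is a finite-variable counterpart of the constraints in \cite{CDO24}. The induction on the number of coins was suggested by the compatibility of Knizhnik-Zamolodchikov equations with difference equations \cite{TV00}. Squeezing monotone ratios of partition functions is a standard device for directed polymers \cite{GRSY15}. We use no theorem from these papers.

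\paragraph{Organisation of the paper.}
In section \ref{sec:models} we define the product ensembles and the coin model, and describe the combinatorics of runs. In section \ref{sec:loop} we derive the Schwinger-Dyson equations of the matrices, show that the coins satisfy the same equations, and deduce Theorem \ref{thm:coins}. In section \ref{sec:bulk} we introduce the random theta function and prove Theorem \ref{thm:bulk}.

\section{Product ensembles and the coin model}\label{sec:models}

\subsection{Products of truncated matrices}
Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ and correspondingly $\beta=1,2,4$. We write throughout
\[
\kappa=2/\beta,\qquad n=(M+1)N.
\]
Fix widths $d_0=N$ and $d_1,\dots,d_M\ge N$, and sizes $L_j\ge\max(d_{j-1},d_j)$. Let $U_1,\dots,U_M$ be independent, with $U_j$ Haar distributed on the group of $L_j\times L_j$ unitary matrices over $\mathbb F$. Let $X_j$ be the upper left $d_j\times d_{j-1}$ block of $U_j$. We set
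\begin{equation}
Y_j=X_j\cdots X_1,\qquad K_j=Y_j^\dagger Y_j,\qquad K_0=1,\qquad S=K_M,
\end{equation}
and denote by $x_1\ge\dots\ge x_N$ the eigenvalues of $S$.

We arrange the widths and the sizes in two sequences with different periods,
\begin{equation}\label{eq:su}
s_j=d_j\ \ (0\le j\le M),\quad s_{i+M+1}=s_i-1;\qquad\quad
u_j=L_j\ \ (1\le j\le M),\quad u_{i+M}=u_i-1 .
\end{equation}
Then $s_i\ge1$ for $i<n$, and $s_n=0$. Our standing assumption is
\begin{equation}\label{eq:A}
u_i>s_i\qquad\text{for }1\le i\le n-1.
\end{equation}
In this range $\lfloor (i-1)/M\rfloor-\lfloor i/(M+1)\rfloor\le\lceil (N-1)/M\rceil$. Hence \eqref{eq:A} holds whenever
\[
\min_jL_j-\max_jd_j>\lceil (N-1)/M\rceil .
\]

\subsection{Combinatorics of runs}
In the next definition $\beta>0$ is arbitrary, and $d_1,\dots,d_M\ge N$ and $L_1,\dots,L_M$ may be any real numbers satisfying \eqref{eq:A}.

\begin{definition}\label{def:coins}
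Let $b_1,\dots,b_{n-1}$ be independent, with
\[
b_i\sim\mathrm{Beta}\Bigl(\tfrac\beta2 s_i,\ \tfrac\beta2(u_i-s_i)\Bigr).
\]
Given these, toss $n-1$ independent coins, the $i$th showing heads with probability $b_i$. Let $\mathcal N$ be the number of maximal runs of heads of length at least $M$. The polynomial of the coin model is $F(t)=\bE((1+t)^{\mathcal N}\mid b)$.
\end{definition}

\noindent{\bf Hard rods.} Set $b_0=0$ and $b_i=0$ for $i\ge n$. Given $b$, a run of length at least $M$ starts at $p$ with probability
\begin{equation}
a_p=(1-b_{p-1})\,b_pb_{p+1}\cdots b_{p+M-1}.
\end{equation}
Two such events are incompatible if $0<|p-p'|\le M$, and involve disjoint sets of coins if $|p-p'|>M$. We picture the event as a rod occupying the sites $p,\dots,p+M$ of $\{1,\dots,n\}$. Expanding $(1+t)^{\mathcal N}$ gives $F=F_1$, where
\begin{equation}\label{eq:rods}
F_i(t)=\sum_{m\ge0}Z_i(m)t^m,\qquad
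Z_i(m)=\sum_{\substack{i\le p_1<\dots<p_m\\ p_{l+1}-p_l>M}}a_{p_1}\cdots a_{p_m}.
\end{equation}
We call $i$ the wall. According to whether a rod starts at the wall or not,
\begin{equation}\label{eq:rec}
F_i=F_{i+1}+ta_iF_{i+M+1}.
\end{equation}

\begin{lemma}\label{lem:real}
We have $F(t)=\det(1+tH)$, where $H$ is a product of $M+1$ bidiagonal $N\times N$ matrices with non-negative entries. Almost surely $F(t)=\prod_{l=1}^N(1+tx_l)$ with $1\ge x_1\ge\dots\ge x_N>0$.
\end{lemma}
\begin{proof}
Let $T$ be the $n\times n$ matrix with $T_{p,p+1}=1$, $T_{p+M,p}=a_p$, and no other entries. In a simple cycle of its graph, the smallest vertex $p$ is entered from $p+M$ and is followed by $M$ upward steps. So the simple cycles are the rods, and $\det(z-T)=z^nF(-z^{-M-1})$. Every step raises the index by $1$ modulo $M+1$. Thus $T$ is block cyclic with $M+1$ bidiagonal blocks, and $\det(z-T)=\det(z^{M+1}-H)$, where $H$ is the product of the blocks. All minors of $H$ are non-negative, so its eigenvalues are real and non-negative \cite{GK02}. Finally, $F$ has degree $N$ and is positive for $t>-1$.
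\end{proof}

For $\beta\notin\{1,2,4\}$ we take Lemma \ref{lem:real} as the definition of $x_1,\dots,x_N$.\\

\noindent{\bf One matrix case.} For $M=1$ the matrix $H$ is tridiagonal, $a_p=(1-b_{p-1})b_p$, and the $b_i$ are the canonical moments in the Killip-Nenciu model of the Jacobi ensemble \cite{KN04}. That model comes from tridiagonalising the matrix. For $M\ge2$ the matrix $H$ is a non-symmetric band matrix, and we compare it with $S$ through loop equations instead.

\section{Loop equations for the product of $M$ truncated matrices}\label{sec:loop}

As in \cite{DF20}, first order Schwinger-Dyson equations involve mixed quantities that are not functions of the spectrum. We keep these quantities, because each has a counterpart in the coin model. In both models we shall define random polynomials $Q_0,\dots,Q_M$ of degree at most $N$ such that $F=Q_0+tQ_M$. From them we form, for $1\le j\le M$,
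\begin{equation}\label{eq:E}
\begin{aligned}
v_0&=F, & \cE_0&=t\partial_tF-d_0tQ_M,\\
v_j&=Q_{j-1}-Q_j,\qquad & \cE_j&=(t\partial_t-d_j)v_j+(L_j-d_j)Q_j .
\end{aligned}
\end{equation}
For two polynomials $f,g$ we write
\[
\langle f,g\rangle=w\,\frac{f(w)g(t)-f(t)g(w)}{t-w}.
\]
Let $q\ge0$ and $\Psi=F(t_1)\cdots F(t_q)$. The equations to be proved in both models are
\begin{equation}\label{eq:SD}
\bE\bigl(\cE_j(t)\Psi\bigr)=\kappa\sum_{a=1}^q\bE\Bigl(\langle v_j,F\rangle\big|_{w=t_a}\prod_{c\ne a}F(t_c)\Bigr),\qquad 0\le j\le M .
\end{equation}

\subsection{Schwinger-Dyson equations for the matrices}
Let $\tr$ denote the real part of the trace. We set
\[
F(t)=\prod_{l=1}^N(1+tx_l),\qquad G=G(t)=(1+tS)^{-1},\qquad Q_j(t)=\frac1N F(t)\,\tr(K_jG).
\]
Then $F=Q_0+tQ_M$ and $\partial_tF=NQ_M$. So both sides of \eqref{eq:SD} vanish for $j=0$.

Fix $j\ge1$. Since \eqref{eq:SD} is a polynomial identity, we may take $t$ and all $t_a$ positive. Pad $Y_{j-1}$ with zeros to $L_j$ rows, and multiply it by $U_j$. The first $d_j$ rows of the result form $Y=Y_j$. Call the other rows $\bar Y$. Then
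\[
\bar K:=\bar Y^\dagger\bar Y=K_{j-1}-K_j,\qquad S=Y^\dagger WY,
\]
where $W=(X_M\cdots X_{j+1})^\dagger(X_M\cdots X_{j+1})$ is independent of $(Y,\bar Y)$. For $\Omega\in\mathbb F^{d_j\times(L_j-d_j)}$ consider the vector field
\[
\delta_\Omega Y=\Omega\bar Y,\qquad\delta_\Omega\bar Y=-\Omega^\dagger Y .
\]
It generates left translations of $U_j$, so $\bE(\delta_\Omega\varphi)=0$ for smooth $\varphi$. Take $\varphi=\tr(\Omega^\dagger A)F(t)\Psi$ with $A=YG\bar Y^\dagger$, and sum over a real orthonormal basis of matrices $\Omega$. This gives
\begin{equation}\label{eq:ibp}
\bE\bigl((\operatorname{div}A)\,F(t)\Psi+\delta_A(F(t)\Psi)\bigr)=0,
\end{equation}
where $\operatorname{div}A$ is the trace of the real linear map
\[
\Omega\mapsto\delta_\Omega A=\Omega\,\bar YG\bar Y^\dagger-YGY^\dagger\,\Omega
-t\,YGY^\dagger W\,\Omega\,\bar YG\bar Y^\dagger-t\,YG\bar Y^\dagger\,\Omega^\dagger\,WYG\bar Y^\dagger .
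\]
A map $\Omega\mapsto P\Omega P'$ with $P'$ Hermitian has trace $\beta\,\tr P\,\tr P'$. A map $\Omega\mapsto P\Omega^\dagger P'$ has trace $(2-\beta)\tr(P^\dagger P')$, because $\sum_e exe=(2-\beta)\bar x$ when $e$ runs over the standard real basis of $\mathbb F$. Hence
\[
\operatorname{div}A=\beta d_j\tr(\bar KG)-\beta(L_j-d_j)\tr(K_jG)-\beta t\,\tr(GS)\tr(\bar KG)-(2-\beta)t\,\tr(\bar KGSG).
\]
Next, $\delta_AS=\bar KGS+SG\bar K$, so that
\[
\delta_AF(w)=2wF(w)\,\tr\bigl(\bar KG(t)SG(w)\bigr).
\]
We have $G(w)-G(t)=(t-w)G(t)SG(w)$ and $N\partial_tv_j=F\,[\tr(GS)\tr(\bar KG)-\tr(\bar KGSG)]$. It follows that
\[
(\operatorname{div}A)F(t)+\delta_AF(t)=-\beta N\,\cE_j(t),\qquad F(t)\,\delta_AF(w)=2N\langle v_j,F\rangle .
\]
Inserting these in \eqref{eq:ibp} proves \eqref{eq:SD} for the matrices.

\subsection{Schwinger-Dyson equations for the coins}
We add the coins one at a time, starting from the last. At stage $i$, for $i=n,n-1,\dots,1$, set
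\[
Q_l=b_i\cdots b_{i+l-1}F_{i+l+1}\quad(0\le l\le M),\qquad F=Q_0+tQ_M .
\]
Define $v_j$ and $\cE_j$ by \eqref{eq:E}, with $d_j$ and $L_j$ replaced by $s_{i-1+j}$ and $u_{i-1+j}$. At stage $1$ these are the original parameters, and $F=F_1$ by \eqref{eq:rec}. At stage $n$ we have $Q_0=1$ and $Q_l=0$ for $l\ge1$. All $\cE_j$ then vanish, because $s_n=0$.\\

\noindent{\bf Adding one coin.} Let primed quantities refer to stage $i$, and unprimed ones to stage $i+1$. The latter do not depend on $b=b_i$. By \eqref{eq:rec},
\begin{equation}\label{eq:step}
Q_0'=Q_0+(1-b)tQ_M=F-btQ_M,\qquad Q'_{l+1}=bQ_l\quad(0\le l<M).
\end{equation}
Consequently
\[
F'=F+btv_M,\qquad v_1'=(1-b)F,\qquad v'_{j+1}=bv_j\quad(1\le j<M).
\]
Put $\omega=s_i-u_ib$. Substituting in \eqref{eq:E} gives
\begin{equation}\label{eq:Estep}
\cE_0'=\cE_0+bt\,\cE_M+tQ_M\,\omega,\qquad
\cE_1'=(1-b)\cE_0-Q_0\,\omega,\qquad
\cE'_{j+1}=b\,\cE_j\quad(1\le j<M).
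\end{equation}
The first relation uses $s_{i-1}=s_{i+M}+1$ and $u_i=u_{i+M}+1$. This is the origin of the two periods in \eqref{eq:su}.

With $\nabla=b(1-b)\partial_b$, integration by parts against the beta density gives $\bE(\omega\varphi+\kappa\nabla\varphi)=0$ for every polynomial $\varphi$. We therefore define vector fields $V_j$ in the biases, depending on $t$, by $V_j=0$ at stage $n$ and
\begin{equation}\label{eq:Vstep}
V_0'=V_0+bt\,V_M+tQ_M(t)\nabla,\qquad
V_1'=(1-b)V_0-Q_0(t)\nabla,\qquad
V'_{j+1}=b\,V_j\quad(1\le j<M).
\end{equation}
By \eqref{eq:Estep}, independence and induction, at every stage
\begin{equation}\label{eq:stein}
\bE\bigl(\cE_j(t)\varphi+\kappa V_j\varphi\bigr)=0
\end{equation}
for all polynomials $\varphi$ in the biases. It remains to compute the action of $V_j$ on $F(w)$.

\begin{lemma}\label{lem:bracket}
Write $\cB_j(g)=V_jg(w)+\langle v_j,g\rangle$. At every stage, for $0\le l\le M$ and $1\le j\le M$,
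\begin{equation}\label{eq:B}
\cB_0(Q_l)=Q_0(t)Q_l(w)-F(w)Q_l(t),\qquad
\cB_j(Q_l)=-\mathbf 1_{l\ge j}\,v_j(w)Q_l(t).
\end{equation}
Moreover $\cB_j(F)=0$ for $0\le j\le M$.
\end{lemma}
\begin{proof}
Write $\hat g(t)=tg(t)$. From the definition of the bracket,
\begin{equation}\label{eq:hat}
\langle f,\hat g\rangle=w\langle f,g\rangle+wf(w)g(t),\qquad
\langle\hat f,g\rangle=t\langle f,g\rangle-wf(w)g(t).
\end{equation}
Thus $\cB_j(F)=\cB_j(Q_0)+w[\cB_j(Q_M)+v_j(w)Q_M(t)]$. This vanishes for every $j$ when \eqref{eq:B} holds, so the last assertion follows from \eqref{eq:B} at the same stage.

At stage $n$ both sides of \eqref{eq:B} are zero. Assume the lemma at stage $i+1$, and put $c=b(1-b)$. Since $Q_0'=v_1'+Q_1'$, it suffices to evaluate $\cB'_j$ on $Q'_{l+1}=bQ_l$ for $0\le l<M$, and on $v_1'=(1-b)F$. For $1\le j<M$,
\[
\cB'_{j+1}(Q'_{l+1})=b^2\cB_j(Q_l),\qquad \cB'_{j+1}(v_1')=c\,\cB_j(F)=0 .
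\]
This gives \eqref{eq:B} for the indices $2,\dots,M$. Next,
\[
\cB_1'(Q'_{l+1})=c\,\cB_0(Q_l)-c\,Q_0(t)Q_l(w)=-c\,F(w)Q_l(t),\qquad
\cB_1'(v_1')=c\,Q_0(t)F(w).
\]
The first expression equals $-v_1'(w)Q'_{l+1}(t)$. Adding the second to its case $l=0$ gives $\cB_1'(Q_0')=0$. Finally, we use $F'=F+b\hat v_M$, the second rule in \eqref{eq:hat}, and $\cB_M(Q_l)=0$ for $l<M$. We find
\begin{align*}
\cB_0'(Q'_{l+1})&=b\,\cB_0(Q_l)-b^2w\,v_M(w)Q_l(t)+ct\,Q_M(t)Q_l(w)=Q_0'(t)Q'_{l+1}(w)-F'(w)Q'_{l+1}(t),\\
\cB_0'(v_1')&=-cw\,v_M(w)F(t)-ct\,Q_M(t)F(w)=Q_0'(t)v_1'(w)-F'(w)v_1'(t),
\end{align*}
where the two lines use the two forms of $Q_0'$ in \eqref{eq:step}. This is \eqref{eq:B} for the index $0$.
\end{proof}

At stage $1$ we thus have $V_jF(w)=-\langle v_j,F\rangle$. Taking $\varphi=\Psi$ in \eqref{eq:stein} proves \eqref{eq:SD} for the coins.

\subsection{General loop equation}
We now eliminate the mixed quantities. In either model let
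\[
\Phi=\bE(F(t)\Psi),\qquad \Phi_j=\bE(Q_j(t)\Psi),\qquad
\cD=t\partial_t+\kappa\sum_{a=1}^q\frac{t_a}{t-t_a}(1-\sigma_a),
\]
where $\sigma_a$ exchanges $t$ and $t_a$. Since $\Phi$ is symmetric and $\Phi=\Phi_0+t\Phi_M$, the equations \eqref{eq:SD} give
\begin{equation}\label{eq:ladder}
\partial_t\Phi=N\Phi_M,\qquad N\Phi_0=(N-\cD)\Phi,\qquad (L_j-\cD)\Phi_j=(d_j-\cD)\Phi_{j-1}\quad(1\le j\le M).
\end{equation}
The $a$th operator in the sum defining $\cD$ sends $t^et_a^{f}$ to
\[
\sum_{l=f}^{e-1}t^lt_a^{e+f-l}\quad\text{if }e\ge f,\qquad\qquad -\sum_{l=e}^{f-1}t^lt_a^{e+f-l}\quad\text{if }e<f .
\]
So $\cD$ preserves the total degree, and it preserves the space of polynomials of degree at most $N$ in each variable. Order the monomials $t^e\prod_a t_a^{e_a}$ first by $e^2+\sum_a e_a^2$ and then by $e$. Then $\cD$ is triangular on this space, with eigenvalues $e-\kappa\,\#\{a:e_a>e\}\le N$. By \eqref{eq:A} we have $L_j>N$, so $L_j-\cD$ is invertible there. Hence \eqref{eq:ladder} yields the closed loop equation
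\begin{equation}\label{eq:loop}
\partial_t\Phi=(N-\cD)\prod_{j=1}^M\frac{d_j-\cD}{L_j-\cD}\ \Phi .
\end{equation}
A symmetric homogeneous polynomial of positive degree is determined by its derivative in one variable. Therefore \eqref{eq:loop} determines the homogeneous parts of $\Phi$ one after the other, starting from the constant term $1$. As $q$ is arbitrary, all joint moments of the coefficients of $F$ agree in the two models. These coefficients are bounded, so their laws agree. We have proved the following.

\begin{theorem}\label{thm:coins}
Let $\beta\in\{1,2,4\}$ and assume \eqref{eq:A}. If $x_1,\dots,x_N$ are the squared singular values of $X_M\cdots X_1$, then $\prod_l(1+tx_l)$ has the same law as the polynomial $\bE((1+t)^{\mathcal N}\mid b)$ of Definition \ref{def:coins}. Equivalently, the $x_l$ are distributed as the eigenvalues of the band matrix $H$ of Lemma \ref{lem:real}.
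\end{theorem}

\begin{remark}\label{rem:ginibre}
As $L_j\to\infty$, the matrix $\sqrt{L_j}X_j$ converges in law to a Ginibre matrix over $\mathbb F$ whose entries have mean square modulus $1$. Each $a_p$ contains exactly one factor $b_i$ with $i\equiv j \pmod M$, and for these $i$ the variable $L_jb_i$ converges to a gamma variable of mean $s_i$ and variance $\kappa s_i$. So Theorem \ref{thm:coins} passes to products in which any of the factors are Ginibre, including the one in \cite{DF20}.
\end{remark}

\section{Bulk statistics and the random theta function}\label{sec:bulk}

\subsection{The limit}
Fix $\beta>0$ and $\tau>0$, and let $B$ be a two-sided standard Brownian motion. Consider $m$ rods of length $\tau$ on the half-line $[y,\infty)$, with partition function
\begin{equation}\label{eq:cont}
\cZ_m(y)=\int_{\substack{p_1\ge y\\ p_{l+1}\ge p_l+\tau}}\ \prod_{l=1}^m
\exp\Bigl(-p_l+\sqrt\kappa\,\bigl(B(p_l+\tau)-B(p_l)\bigr)-\frac{\kappa\tau}2\Bigr)\mathrm dp_l .
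\end{equation}
We send the wall to $-\infty$ along the sequence $y_m=-m\tau-\log(m+1)$.

On the side of the product, fix $\varepsilon\in(0,1)$ and let $M,k,d_j,L_j$ depend on $N\to\infty$ in such a way that
\begin{equation}\label{eq:regime}
\begin{gathered}
N\le d_j\le N/\varepsilon,\qquad \min_jL_j\ge\max_jd_j+\varepsilon N,\qquad k\to\infty,\qquad k\le(1-\varepsilon)N,\\
\sum_{j=1}^M\Bigl(\frac1{d_j-k}-\frac1{L_j-k}\Bigr)\longrightarrow\tau .
\end{gathered}
\end{equation}
Each term of the sum is of order $1/N$, so $M$ is of order $N$. We set
\begin{equation}\label{eq:rN}
r_N=\frac{N-k}{k+1}\prod_{j=1}^M\frac{d_j-k}{L_j-k}.
\end{equation}

\begin{theorem}\label{thm:bulk}
Let $\beta>0$ and $\tau>0$.
\begin{enumerate}
\item For every $j\in\mathbb Z$ the limit $c_j=\lim_{m\to\infty}\cZ_{m+j}(y_m)/\cZ_m(y_m)$ exists in probability and lies in $(0,\infty)$. Almost surely
\[
\Theta_{\beta,\tau}(z)=\sum_{j\in\mathbb Z}c_jz^j
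\]
converges on $\mathbb C\setminus\{0\}$. Its zeros are negative and accumulate at both $0$ and $-\infty$. We write them, with multiplicity, as $-1/\xi_j$ with $\xi_j\ge\xi_{j+1}$. We fix the labels so that $\Theta_{\beta,\tau}$ has winding number $j$ on the circles $1/\xi_j<|z|<1/\xi_{j+1}$.
\item Assume \eqref{eq:regime}. Let $x_1\ge\dots\ge x_N$ be the squared singular values of $X_M\cdots X_1$ if $\beta\in\{1,2,4\}$, or the numbers of Lemma \ref{lem:real} for any $\beta>0$. Then, in the sense of finite-dimensional distributions,
\[
\bigl(x_{k+j}/r_N\bigr)_{j\in\mathbb Z}\longrightarrow(\xi_j)_{j\in\mathbb Z}.
\]
For $\beta\in\{1,2,4\}$ this remains true if any of the $X_j$ are Ginibre matrices, normalised as in Remark \ref{rem:ginibre}. For these factors one sets $L_j=\infty$ in \eqref{eq:regime} and omits $L_j-k$ from \eqref{eq:rN}.
\item The sequence $(\log\xi_j+j\tau)_{j\in\mathbb Z}$ is stationary.
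\end{enumerate}
\end{theorem}

\begin{remark}
Without noise, $\cZ_m(y)=e^{-my-\tau m(m-1)/2}/m!$. The series is then Jacobi's $\sum_je^{-\tau j(j-1)/2}z^j$, and the triple product formula gives the lattice $\xi_j=e^{-\tau(j-1)}$. For square complex Ginibre factors the bulk limit is the determinantal process of \cite{ABK19,LWW23}. Theorem \ref{thm:bulk} gives its real and quaternion counterparts. Since the labels are kept, it also shows that the number of $x_l$ above $r_N$ is $k$ plus a tight error.
\end{remark}

By Theorem \ref{thm:coins} we may work in the coin model. The coefficient $Z_1(k)$ describes a stack of $k$ rods pressed against the wall. We shall show that the ratios of neighbouring coefficients depend only on the top of the stack. To do so we remove the lower half of the stack, replace it by a deterministic wall, and repeat.

Below $N$ is large and all $L_j$ are finite. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\beta,\varepsilon,\tau$, and on a fixed bound $J$ for the shifts $|j|$. By \eqref{eq:regime}, for $1\le l<n$,
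\begin{equation}\label{eq:rho}
u_l-s_l\ge\varepsilon N/2,\qquad \rho_l:=\frac1{s_l}-\frac1{u_l}\ge\frac cN .
\end{equation}

\subsection{Ratios of partition functions}
Let $R_i(m)=Z_i(m+1)/Z_i(m)$, with the value $0$ if $Z_i(m)=0$. Let $\mu_{i,m}$ be the probability measure on the configurations in \eqref{eq:rods} that is proportional to their weights.

\begin{lemma}\label{lem:mono}
For any positive weights $a_1,\dots,a_{n-M}$, the ratio $R_i(m)$ is non-increasing in $i$. Suppose $Z_i(m)>0$ and $1\le p\le m'<m$, and let $I$ be the first site after the $(m-m')$th rod. Then for every site $i'$,
\begin{align}
\mu_{i,m}(I\le i')\prod_{l=0}^{p-1}R_{i'}(m'+l)&\le\prod_{l=0}^{p-1}R_i(m+l),\label{eq:low}\\
\mu_{i,m}(I\ge i')\prod_{l=1}^{p}R_i(m-l)&\le\prod_{l=1}^{p}R_{i'}(m'-l).\label{eq:up}
\end{align}
\end{lemma}
\begin{proof}
The ratio $R_i(0)=\sum_{p\ge i}a_p$ is non-increasing. For $m\ge1$, $R_i(m)$ is the average of $R_{p+M+1}(m-1)$ over $p\ge i$, with weights $a_pZ_{p+M+1}(m-1)$. By induction on $m$, raising $i$ removes the largest value from this average. This proves monotonicity.

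For all $l\ge-m'$ we have $Z_i(m+l)=\sum_I\pi(I)Z_I(m'+l)$, where $\pi(I)$ is the weight of the first $m-m'$ rods and does not depend on $l$. For \eqref{eq:low}, take $l=p$, keep the terms $I\le i'$, and use $Z_I(m'+p)\ge Z_I(m')\prod_{l=0}^{p-1}R_{i'}(m'+l)$. For \eqref{eq:up}, multiply the inequality $Z_I(m')\le Z_I(m'-p)\prod_{l=1}^pR_{i'}(m'-l)$ by $\pi(I)$ and sum over $I\ge i'$.
\end{proof}

\noindent{\bf The averaged model.} A bar indicates that each $a_p$ is replaced by $\bar a_p=\bE a_p$. Disjoint rods involve disjoint sets of biases, so $\bar Z_i(m)=\bE Z_i(m)$. Write $s^{\underline m}=s(s-1)\cdots(s-m+1)$. Whenever $m$ rods fit after the wall $i\ge2$,
\begin{equation}\label{eq:mean}
\bar Z_i(m)=\frac{\prod_{l=i-1}^{i+M-1}s_l^{\underline m}}{m!\,\prod_{l=i-1}^{i+M-2}u_l^{\underline m}} .
\end{equation}
For $i=1$ the same formula holds with the lower product running over $1\le l\le M$. Indeed, $\bE b_l=s_l/u_l$, and with $s=s_{i-1}$, $u=u_{i-1}$ the right side of \eqref{eq:mean} satisfies
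\begin{equation}\label{eq:hazard}
\frac{\bar Z_{i+1}(m)}{\bar Z_i(m)}=\frac{(s-m)u}{s(u-m)},\qquad
\frac{\bar a_i\bar Z_{i+M+1}(m-1)}{\bar Z_i(m)}=\frac{m(u-s)}{s(u-m)},
\end{equation}
to be read with $u=\infty$ if $i=1$. These two numbers add up to $1$, as \eqref{eq:rec} requires. The first vanishes when the rods fit exactly, since then $s=m$. So \eqref{eq:mean} follows by descending induction on $i$. In particular
\[
r_N=\bar R_1(k).
\]

We call $i-(M+1)(k-m)$ the \emph{offset} of the pair $(i,m)$. Suppose it is $O(N^{3/2})$. Then for $l=i+O(N^{3/2})$, each $s_l-m$ is of the form $d_j-k+O(\sqrt N)$, and each $u_l-m$ is of the form $L_j-k+O(\sqrt N)$. Let $m'=m-h$ and $i'=i+(M+1)h+D$, with $0\le h\le m$ and $0\le D\le N^{3/2}$. By \eqref{eq:su} and \eqref{eq:mean}, for $p\ge-m'$ and $|p|\le N^{3/4}$,
\begin{multline}\label{eq:shift}
\log\frac{\bar R_{i'}(m'+p)}{\bar R_i(m+p)}=\log\frac{m+p+1}{m'+p+1}
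+\sum_{l=i-1}^{i+D-2}\log\Bigl(1-\frac1{s_l-m-p}\Bigr)\\
-\sum_{l=i-1}^{i+D+h-2}\log\Bigl(1-\frac1{u_l-m-p}\Bigr)+O(1/N).
\end{multline}
The error term is needed only when $i=1$, where we put $u_0=u_M+1$. By \eqref{eq:regime}, raising $D$ by one lowers the explicit terms on the right by an amount between $c/N$ and $C/N$.

\begin{lemma}\label{lem:annealed}
There is $m_*$ with the following property. Let $(i,m)$ have offset at most $N^{3/2}$ in absolute value, let $m\ge m_*$, and let $m/4\le m'\le m/2$. Then there are deterministic sites $i^-<i^+$ such that the offsets of $(i^\pm,m')$ differ from that of $(i,m)$ by $O(N)$, and
\begin{equation}\label{eq:walls}
\bigl|\log\bar R_{i^\pm}(m')-\log\bar R_i(m)\bigr|\le2m^{-1/4}.
\end{equation}
Moreover, let $\mathcal A$ be the event that the first site after the $(m-m')$th rod lies outside $(i^-,i^+)$. Then $\bar\mu_{i,m+j}(\mathcal A)\le\exp(-m^{1/3})$ for $|j|\le J+1$.
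\end{lemma}
\begin{proof}
For $p=D=0$ the quantity \eqref{eq:shift} lies between $1/2$ and $C$. So there are values $D^\pm=O(N)$ for which, at $p=0$, it equals $\mp m^{-1/4}+O(1/N)$. They define $i^\pm$, and \eqref{eq:walls} follows because $m\le N$.

For $D=D^\pm$ the sums in \eqref{eq:shift} have $O(N)$ terms, each with derivative $O(N^{-2})$ in $p$. The first term has derivative $O(1/m)$ for $|p|\le2m^{2/3}$. In this range of $p$ the quantity \eqref{eq:shift} is therefore $\mp m^{-1/4}+O(m^{-1/3})$. Apply Lemma \ref{lem:mono} to the averaged model, with $(m+j,m'+j)$ and $p=\lfloor m^{2/3}\rfloor$, taking $i'=i^-$ in \eqref{eq:low} and $i'=i^+$ in \eqref{eq:up}. Each of the two tails is at most $\exp(-m^{5/12}/2)$.
\end{proof}

\subsection{From the averaged model to the random one}

\begin{lemma}\label{lem:quenched}
In Lemma \ref{lem:annealed}, after increasing $m_*$, we also have $\bE\,\mu_{i,m+j}(\mathcal A)\le m^{-1/4}$.
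\end{lemma}
\begin{proof}
Put $\nu=m+j$, and write $\mu,\bar\mu$ for the two measures with $\nu$ rods. Let $D_r$ be the number of vacant sites between the wall and the $r$th rod. Scan the sites from left to right under $\bar\mu$. By \eqref{eq:hazard} and \eqref{eq:rho}, when $\ell$ rods remain, the next one starts at the current site with probability at least $c\ell/N$. Hence $D_r/N$ is stochastically dominated by
\begin{equation}\label{eq:dom}
\sum_{\ell=\nu-r+1}^{\nu}\frac{E_\ell}{c\ell},
\end{equation}
where the $E_\ell$ are independent standard exponential variables.

The random weights of different configurations have most of their factors in common, and we divide these out. Let $\Lambda=\{i,\dots,i+(M+1)\nu-1\}$. For a configuration, let $\cC$ be the union of the sets $\{p,\dots,p+M-1\}$ over its rods $p$. Put
\[
\eta_l=\log\frac{b_l}{\bE b_l},\qquad\zeta_l=\log\frac{1-b_l}{\bE(1-b_l)},\qquad
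\mathcal V=\sum_{l\in\cC\setminus\Lambda}\eta_l-\sum_{l\in\Lambda\setminus\cC}\eta_l+\sum_{\text{rods }p}\zeta_{p-1}.
\]
Then $\prod_p(a_p/\bar a_p)=e^{\mathcal V}\prod_{l\in\Lambda}e^{\eta_l}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mu(\mathcal A)=\frac{\bar\mu(\mathbf 1_{\mathcal A}e^{\mathcal V})}{\bar\mu(e^{\mathcal V})}\le e^{-\bar\mu(\mathcal V)}\,\bar\mu(\mathbf 1_{\mathcal A}e^{\mathcal V}).
\end{equation}

We first bound the last factor. On $\Lambda$ we have $s_l\ge\varepsilon N/2$, and both $\bE e^{-\eta_l}$ and $\bE e^{\zeta_l-\eta_l}$ are at most $s_l/(s_l-\kappa)$. The other factors of $e^{\mathcal V}$ have mean one. Hence $\bE e^{\mathcal V}\le\exp(C|\Lambda\setminus\cC|/N)$. For any $g<\nu$, at most $(M+1)g$ elements of $\Lambda$ lie after the $(\nu-g)$th rod, so
\[
|\Lambda\setminus\cC|\le\nu+D_{\nu-g}+(M+1)g .
\]
Take $g$ to be a large constant. Then \eqref{eq:dom} gives $\bar\mu\bigl((\bE e^{\mathcal V})^2\bigr)\le m^C$. By the Cauchy-Schwarz inequality and Lemma \ref{lem:annealed},
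\begin{equation}\label{eq:num}
\bE\,\bar\mu(\mathbf 1_{\mathcal A}e^{\mathcal V})\le m^C\exp(-m^{1/3}/2).
\end{equation}

Next we bound $\bar\mu(\mathcal V)$. The $r$th cumulant of $\log b_l$ is
\begin{equation}\label{eq:cum}
\psi^{(r-1)}(s_l/\kappa)-\psi^{(r-1)}(u_l/\kappa),
\end{equation}
where $\psi$ is the digamma function. For $\log(1-b_l)$ one replaces $s_l$ by $u_l-s_l$. So the mean and the variance are $O(1/s_l)$ for $\eta_l$, and $O(1/N)$ for $\zeta_l$. By independence, for a fixed configuration,
\[
\bE|\mathcal V|\le C\Bigl(1+\sum_{l\in\cC\triangle\Lambda}\frac1{s_l}\Bigr).
\]
The symmetric difference has at most $\nu+2D_\nu$ elements, none of which exceeds $\max\Lambda+D_\nu$. If $D_\nu\le cN^2$ with $c$ small, then $s_l\ge\varepsilon N/4$ on this set. Otherwise we use $\sum_{l<n}1/s_l\le CN\log N$. In both cases $\bE|\mathcal V|\le C(1+D_\nu^2/N^2)$. By \eqref{eq:dom}, $\bE\,\bar\mu(|\mathcal V|)\le C\log^2m$.

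We use \eqref{eq:jensen} and \eqref{eq:num} when $\bar\mu(\mathcal V)\ge-m^{1/3}/4$, and Markov's inequality for the opposite event. This gives
\[
\bE\mu(\mathcal A)\le m^C\exp(-m^{1/3}/4)+Cm^{-1/3}\log^2m,
\]
which is at most $m^{-1/4}$ for large $m$.
\end{proof}

\subsection{The top of the stack}
We give the site $i$ the coordinate $y(i)=\log(r_N/\bar R_i(0))$, so that
\begin{equation}\label{eq:coord}
\bar a_i/r_N=e^{-y(i)}-e^{-y(i+1)} .
\end{equation}
Let $i(y)$ be the first site with coordinate at least $y$. Apply \eqref{eq:shift} with $(i,m)=(1,k)$ and $m'=p=0$. It shows that the site $1+(M+1)k$ has coordinate $-\log(k+1)+O(1)$, which tends to $-\infty$, and that the following increments are of order $1/N$. So the sites with coordinates in a fixed compact set are $O(N)$ in number, and they lie within $O(N\log N)$ of $(M+1)k$. Uniformly over these sites, \eqref{eq:mean} and \eqref{eq:regime} give, for fixed $m$,
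\begin{equation}\label{eq:local}
y(i+1)-y(i)=\rho_{i-1}+O(N^{-2}),\qquad y(i+M+1)-y(i)\to\tau,\qquad \log\frac{\bar R_i(m)}{\bar R_i(0)}\to y_m .
\end{equation}
The same computation gives \eqref{eq:local} at all sites within $O(N\log N)$ of $(M+1)k$.

\begin{lemma}\label{lem:top}
Jointly for any finite set of pairs $(y,m)$, the variables $r_N^{-m}Z_{i(y)}(m)$ converge in law to $\cZ_m(y)$.
\end{lemma}
\begin{proof}
Consider the sites with coordinates in a compact set. By \eqref{eq:cum}, $\eta_l$ has mean $-\kappa\rho_l/2+O(N^{-2})$ and variance $\kappa\rho_l+O(N^{-2})$. The fourth moments of $\eta_l$ and $\zeta_l$ are $O(N^{-2})$. Hence $\max_l|\zeta_l|\to0$ in probability. By the invariance principle and \eqref{eq:local}, the increments of the partial sums of the $\eta_l$, as functions of the coordinate, converge in law in the uniform topology to those of $\sqrt\kappa B(y)-\kappa y/2$.

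Now $a_p=\bar a_p\exp(\zeta_{p-1}+\eta_p+\dots+\eta_{p+M-1})$. Keep only the configurations whose rods all start at coordinates at most $T$. By \eqref{eq:coord} and \eqref{eq:local}, their contribution to $r_N^{-m}Z_{i(y)}(m)$ is a Riemann sum. It converges in law, jointly in $(y,m)$, to the integral \eqref{eq:cont} restricted to $p_m\le T$. The discarded parts of both the sum and the integral have mean at most $e^{-T}e^{-(m-1)y}$. Let $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bulk}}

\noindent{\bf Removing the bottom of the stack.} Fix $m\ge m_*$. For large $N$, choose $g$ such that $k/4\le2^gm\le k/2$. Starting from the pair $(1,k)$, we reduce the number of rods along the sequence $k,2^gm,2^{g-1}m,\dots,m$, using Lemma \ref{lem:annealed} at each step. We do this twice, once always choosing the wall $i^+$ and once always choosing $i^-$. There are $O(\log N)$ steps, so all offsets are $O(N\log N)$ and the lemma keeps applying. Call the final walls $i_*^+$ and $i_*^-$.

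At each step of the first chain we use \eqref{eq:low} with $p=1$ and the numbers of rods shifted by $j$. At each step of the second we use \eqref{eq:up} with $p=1$ and the numbers of rods shifted by $j+1$. By Lemma \ref{lem:quenched}, summed over the steps, we obtain for $|j|\le J$
\begin{equation}\label{eq:sandwich}
(1-\Delta)\,R_{i_*^+}(m+j)\le R_1(k+j),\qquad (1-\Delta)\,R_1(k+j)\le R_{i_*^-}(m+j),
\end{equation}
with a random $\Delta\ge0$ such that $\bE\Delta\le Cm^{-1/4}$. Summing \eqref{eq:walls} gives $|\log(\bar R_{i_*^\pm}(m)/r_N)|\le Cm^{-1/4}$. By the last relation in \eqref{eq:local}, both $y(i_*^\pm)$ lie in $(y_m-\delta,y_m+\delta)$ with $\delta=m^{-1/5}$, if $m$ and then $N$ are large. By monotonicity we may replace $i_*^\pm$ by $i(y_m\pm\delta)$ in \eqref{eq:sandwich}.

By Lemma \ref{lem:top}, the variables $\log(R_{i(y_m\pm\delta)}(m+j)/r_N)$ converge jointly in law to
\[
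\Gamma^\pm=\log\frac{\cZ_{m+j+1}(y_m\pm\delta)}{\cZ_{m+j}(y_m\pm\delta)},
\]
and $\Gamma^-\ge\Gamma^+$ by monotonicity. Translating the integrals in \eqref{eq:cont} shows that $\Gamma^-$ has the law of $\Gamma^++2\delta$. Therefore
\[
\bE(\Gamma^--\Gamma^+)=\int_{\mathbb R}\bigl(\bP(\Gamma^+\le x)-\bP(\Gamma^-\le x)\bigr)\,\mathrm dx=2\delta .
\]
The ratio $R_{i(y_m)}(m+j)$ also lies between the two ratios $R_{i(y_m\pm\delta)}(m+j)$. We conclude that, for every $\gamma>0$ and every $j$,
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{N\to\infty}\ \bP\Bigl(\bigl|\log R_1(k+j)-\log R_{i(y_m)}(m+j)\bigr|>\gamma\Bigr)=0 .
\end{equation}

\noindent{\bf Convergence of the coefficients.} For every $\beta$ and $\tau$ some sequence satisfies \eqref{eq:regime}. One example is $d_j=N$, $L_j=2N$, $k=\lfloor N/2\rfloor$, $M=\lfloor3\tau N/4\rfloor$. Apply \eqref{eq:approx} at two values of $m$, and pass to the limit by Lemma \ref{lem:top}. This shows that $\log(\cZ_{m+j+1}(y_m)/\cZ_{m+j}(y_m))$ is a Cauchy sequence in probability. Call its limit $\log\varrho_j$. Thus the $c_j$ exist, with $c_0=1$ and $c_{j+1}=\varrho_jc_j$. For any sequence satisfying \eqref{eq:regime}, \eqref{eq:approx} and Lemma \ref{lem:top} now give
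\begin{equation}\label{eq:ratios}
\bigl(R_1(k+j)/r_N\bigr)_{j\in\mathbb Z}\longrightarrow(\varrho_j)_{j\in\mathbb Z}\quad\text{in law}.
\end{equation}
Replacing $k$ by $k+1$ preserves \eqref{eq:regime}, with a smaller $\varepsilon$, and multiplies $r_N$ by $e^{-\tau}+o(1)$. So $\varrho_j$ has the law of $e^{-\tau j}\varrho_0$. Since $F$ has real zeros, Newton's inequalities show that $R_1(l)$ is non-increasing in $l$, and hence $\varrho_j$ is non-increasing in $j$. It follows that almost surely $\varrho_j\to0$ and $\varrho_{-j}\to\infty$ as $j\to+\infty$. Moreover, $\varrho_j\le e^{-\tau j/2}$ and $\varrho_{-j}\ge e^{\tau j/2}$ for infinitely many $j>0$.\\

\noindent{\bf Convergence of the zeros.} By Skorokhod's theorem we may assume that \eqref{eq:ratios} holds almost surely in each coordinate. Let
\[
\Theta_N(z)=\frac{F(z/r_N)}{Z_1(k)\,(z/r_N)^k}.
\]
Its Laurent coefficients converge to the $c_j$. On any compact annulus, the monotonicity of the ratios bounds both tails of the series by geometric series, uniformly in large $N$. Thus $\Theta=\Theta_{\beta,\tau}$ is holomorphic on $\mathbb C\setminus\{0\}$, and $\Theta_N\to\Theta$ locally uniformly. The zeros of $\Theta_N$ are the points $-r_N/x_l$. By Hurwitz's theorem those of $\Theta$ are negative.

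Suppose that $\Theta$ had no zeros of large modulus. Near infinity it would then equal $z^re^{f(z)}$, with $r\in\mathbb Z$ and $f$ holomorphic for large $|z|$. Take a large $j$ with $\varrho_j\le e^{-\tau j/2}$. On the circle $|z|=1/(2\varrho_j)$ the terms of index larger than $j$ decrease geometrically, while $c_l\le\varrho_0^{\,l}$ for $l\ge0$. Hence $\log|\Theta(z)|\le C'\log^2|z|$ on these circles, with a random constant $C'$. The resulting bound on $\operatorname{Re}f$ forces all Laurent coefficients of $f$ of positive order to vanish. Then $\Theta$ has at most a pole at infinity, which contradicts $c_j>0$ for all $j$. The same argument applies at $0$. This proves the first assertion.

On a circle $|z|=r$ free of zeros of $\Theta$, the winding numbers of $\Theta_N$ and $\Theta$ agree for large $N$. By the argument principle, that of $\Theta_N$ is $\#\{l:r_N/x_l<r\}-k$. Hence $x_{k+j}/r_N\to\xi_j$ for every $j$.

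If some factors are Ginibre, then for each $N$ we replace them by rescaled truncations. By Remark \ref{rem:ginibre} we can take their sizes $L_j$ so large that \eqref{eq:regime} still holds and the law of $(x_l/r_N)_{l\le N}$ changes by at most $1/N$ in the Prokhorov distance. No upper bound on the $L_j$ was used above, so the second assertion follows. The third follows from the second on replacing $k$ by $k+1$. \qed

\section{Conclusion}

We have used loop equations to identify two laws at finite size. The product of truncated matrices and the coin model satisfy the same chain of first order equations, and this chain has one solution. The independent variables obtained in this way give access to a local question, namely the bulk statistics at proportional depth, in all three symmetry classes.\\

Several questions remain. One expects the zeros of $\Theta_{\beta,\tau}$, suitably rescaled, to converge to the $\mathrm{Sine}_\beta$ process as $\tau\to0$. We have not proved this. Theorem \ref{thm:bulk} does not cover weak truncations $L_j-d_j=o(N)$, for which the factors $1-b_{p-1}$ fluctuate more strongly and Lemma \ref{lem:quenched} would need a finer proof. It is natural to conjecture the same limit for factors with independent non-Gaussian entries. Finally, our proof of Theorem \ref{thm:coins} gives no map from the matrices to the biases of the coins, and it would be interesting to find one.

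\end{document}
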